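# Choosing the order of a chain test after seeing the data: a dimension law for normal diagnostics

Claude

*Autonomous unpublished manuscript*

## Abstract

A chain test gives most of its level $\alpha$ to a primary statistic and spends a fraction $\rho$ on secondary diagnostics, each calibrated on the samples that survive the earlier stages. Every fixed order of the diagnostics has size $\alpha$, but different orders reject different samples. We ask what the size becomes when the order is chosen after inspecting the data.

For arbitrary diagnostics, the secondary budget is multiplied by at most one plus the entropy of its allocation. Our main result is that for jointly normal diagnostics the multiplier is controlled by the rank $d$ of their covariance matrix. It is $O(d\ln(d/\rho))$ for every primary test, every number of diagnostics and every allocation. When $\rho\le d^{-3}$, the worst-case multiplier has exact order $d\ln(1/\rho)$.

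The effect persists when the primary test is independent of the diagnostics. For small secondary budgets the worst-case multiplier then lies between constant multiples of $d$ and $d\ln d$. If the rank is unrestricted, the choice of order alone can bring the size arbitrarily close to one, at any fixed $\alpha$ and $\rho$.

## 1 Introduction

Suppose that a sample has passed the Kolmogorov–Smirnov test and that its variance and skewness remain to be checked. In the chain test of Guchenko [1], each diagnostic receives a fixed amount of null probability and spends it on samples that have not yet been rejected. The diagnostic that goes second finds some of its extreme samples already removed, so its boundary moves inward. An analyst who sees a borderline variance can therefore favor rejection by putting variance last, without changing any statistic or budget.

Guchenko requires the order to be prespecified. He also gives a conditional independence criterion for order invariance, and finds numerically that exchanging variance and skewness hardly changes power. This leaves open how much protection prespecification provides. With $L$ diagnostics there are $L!$ tests of size $\alpha$, and an analyst who is free to choose among them rejects on the union of their rejection regions. We study the null probability of that union.

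Cutting a sample space by successive statistics goes back to the tolerance regions of Wald [2] and Tukey [3]. Fraser [4] allows each cut to depend on the blocks already formed. The choice considered here depends on the very sample being tested. Precedence orders are also known to affect who is selected in reserve systems [5].

The closest mathematical work concerns house allocation, where $L$ applicants take turns choosing their favorite remaining house. Asinowski, Keszegh and Miltzow [6] prove that at most $\sum_{i\le L}\lfloor L/i\rfloor\le L(1+\ln L)$ houses are chosen under some order. They also treat applicants who take several houses. An example of Henze, Jaume and Keszegh [7] reaches $(L/2)\log_2(4L)$ houses when $L$ is a power of two. Later work applies the upper bound to geometric matching [8] and counts the possible sets of chosen houses [9]. If applicants are read as statistics and houses as sets of samples, these results give a worst-case multiplier of order $\ln L$ for equal budgets.

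The main contribution is a different law for jointly normal diagnostics. This is the usual large-sample model when the diagnostics are smooth functions of $d$ sample moments. We prove an upper bound in which $L$ does not appear and which assumes nothing about the primary test. We then construct normal designs that attain it, up to an absolute constant, when the secondary share of the level is small.

The counting step is a weighted and localized form of the argument in [6]. Localization by a shifted grid is a standard device [10]; random partitions serve a similar purpose in [11]. The lower bound uses the dual weights of semidiscrete optimal transport [12] to turn an assignment into an order.

All boundaries below are population boundaries. The letters $c$ and $C$ denote positive absolute constants whose values may change.

## 2 Selecting the order of the secondary statistics

### 2.1 Formal setup

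Let $Q_0$ be the null law of the sample $X$. The primary test always comes first. It accepts on $\mathcal A_0$, where $Q_0(\mathcal A_0)=1-b_0$. Write
$$\mu=Q_0(\,\cdot\,\cap\mathcal A_0).$$
The secondary statistics $T_1,\dots,T_L$ have continuous null distributions and reject for large values. As in the experiment of [1], each $T_j$ keeps its unconditional budget $b_j>0$ wherever it is placed. Put
$$\beta=\sum_{j=1}^Lb_j,\qquad \alpha=b_0+\beta,\qquad \rho=\frac\beta\alpha,\qquad w_j=\frac{b_j}{\beta}.$$
We assume $\alpha\le0.15$ throughout.

For an order $\sigma$, the boundaries $t_j^\sigma$ are chosen successively so that each first-rejection region
$$\mathcal R_j^\sigma=\{T_j>t_j^\sigma\}\setminus\bigcup_{i\text{ before }j}\{T_i>t_i^\sigma\}$$
has $\mu$-measure $b_j$. This determines the regions up to $\mu$-null sets. Set $\mathcal R^\sigma=\bigcup_j\mathcal R_j^\sigma$ and $t_j=\min_\sigma t_j^\sigma$. The samples rejected by a secondary stage in some order form the set
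$$\mathcal U=\bigcup_\sigma\mathcal R^\sigma=\bigcup_{j=1}^L\{T_j>t_j\}.$$
The largest size of a rule that selects the order from the data is therefore
$$b_0+\Gamma\beta,\qquad\text{where }\Gamma=\mu(\mathcal U)/\beta\ge1.$$
We call $\Gamma$ the *inflation factor*. Allowing the analyst to drop diagnostics does not increase it, because a shorter chain is the beginning of a full one.

### 2.2 A bound for arbitrary statistics

**Proposition 2.1 (Counting bound and entropy bound).** *Let $E$ be a measurable set covered by $k$ of the regions $\mathcal R^\sigma$. Let $J$ be the set of indices $j$ for which $\{T_j>t_j\}$ meets $E$. Then*
$$\mu(E)\le(1+\ln k)\sum_{j\in J}b_j. \tag{1}$$
*Moreover,*
$$\Gamma\le1+\sum_{j=1}^Lw_j\ln(1/w_j). \tag{2}$$

**Proof idea.** A sample rejected by $T_j$ in one order is rejected in every order that gives $T_j$ a lower boundary. Dividing its mass among the orders that reject it produces a harmonic sum. The details are in Appendix A.1.

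### 2.3 Equal-tailed stages

An equal-tailed stage with budget $b$ is the same as two consecutive one-sided stages, for $T$ and $-T$, with budgets $b/2$. Thus (2) covers equal-tailed stages after adding $\ln2$, and the upper bounds of Section 3 cover them unchanged.

With two diagnostics, one-sided or equal-tailed, there is a simpler bound. Whatever a diagnostic rejects when it goes first is rejected in both orders. The two regions therefore overlap in mass at least $\max(b_1,b_2)$, and the size is at most $\alpha+\min(b_1,b_2)$. For the main variance–skewness allocation of [1], this is $0.0501875$.

## 3 Jointly normal diagnostics

A *normal design of dimension $d\ge2$* has
$$T_j=\langle\theta_j,Z\rangle,\qquad|\theta_j|=1,$$
where $Z=Z(X)$ is standard normal in $\mathbb R^d$ under $Q_0$. Jointly normal statistics with covariance rank $d$ take this form after centering and scaling. The primary test may depend on the whole sample in any way.

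### 3.1 An upper bound free of the number of diagnostics

**Proposition 3.1 (Dimension bound).** *Every normal design of dimension $d$ satisfies*
$$\Gamma\le Cd\ln(d/\rho).$$
*If the primary decision is independent of $Z$, then $\Gamma\le Cd\ln d$.*

**Proof idea.** Represent the half-space $\{T_j>t_j\}$ by its point nearest the origin. Outside a small exceptional set, a point of $\mathcal U$ can be rejected only by statistics whose representatives are nearby. A shifted grid then splits the problem into pieces that draw on disjoint budgets. Each piece is covered by $(d/\rho)^{Cd}$ orders, so (1) applies. The details are in Appendix A.2.

### 3.2 Designs with large inflation

The following designs exist under the standard normal null of [1], for a sufficiently large sample size. Their diagnostics are linear functions of the sample, and their secondary budgets are equal.

**Proposition 3.2 (Lower bounds).** *There are absolute constants $\varepsilon_0>0$ and $C$ such that the following statements hold.*

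1. *For every $d\ge2$, every $\alpha$ and every $\rho<1/(8d^2)$, some primary test and some normal design of dimension $d$ have*
$$\Gamma\ge\varepsilon_0\,d\ln\frac1{8\rho d^2}.$$
2. *If the primary decision is independent of $Z$ and $\beta\le d^{-Cd}$, some normal design of dimension $d$ has $\Gamma\ge\varepsilon_0d$.*
3. *For every $\alpha$ and $\rho$, there are normal designs, independent of the primary decision, whose size under selection of the order is arbitrarily close to one.*

**Proof idea.** For the statistic in direction $u$ to obtain a low boundary, other statistics must first remove nearly all the mass in its half-space. Mass lying at angle $\phi$ from $u$ can be charged to a direction at a slightly larger angle $\phi+\psi$. Such directions are more numerous by a factor exponential in $d\psi/\phi$, so the cost is spread thinly. With directions distributed evenly over the sphere, one design serves every $u$. The details are in Appendix A.3.

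The construction repeats each direction many times. The stage regions depend continuously on the directions in $\mu$-measure, so the copies can be made distinct at an arbitrarily small cost in size.

### 3.3 The worst case and its correction

Let $\Gamma^*(d,\alpha,\rho)$ be the supremum of $\Gamma$ over all null models, primary tests and normal designs with these parameters.

**Proposition 3.3 (Exact order for a small secondary share).** *If $d\ge2$ and $\rho\le d^{-3}$, then*
$$c\,d\ln(1/\rho)\le\Gamma^*(d,\alpha,\rho)\le C\,d\ln(1/\rho).$$
*In the same range, suppose that all secondary budgets are divided by a common factor $K\ge1$, with $b_0$ unchanged. The least $K$ that guarantees level $\alpha$ for every such design and every selection of the order has order $d\ln(1/\rho)$.*

**Proof idea.** In this range $\ln d$ is absorbed by $\ln(1/\rho)$, so Propositions 3.1 and 3.2 match. The details are in Appendix A.4.

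## 4 Conclusion

With two diagnostics, choosing the order from the data costs at most the smaller budget. With many correlated diagnostics, it can destroy the level even when they are jointly normal and independent of the primary test. In the normal case the damage is limited by the covariance rank. For a small secondary share, the worst-case size exceeds the primary budget by an amount of order $\alpha\rho\,d\ln(1/\rho)$.

The results determine orders of growth, and the constants have not been optimized. For a handful of diagnostics, (2) is the bound to use. A factor $\ln d$ remains between our bounds for an independent primary test. The primary test in Proposition 3.2(1) is built for the purpose, and we do not know whether the factor $\ln(1/\rho)$ can occur when the primary acceptance region is convex.

## A Proofs of the theoretical results

### A.1 Proof of Proposition 2.1

Let the orders $\sigma_1,\dots,\sigma_k$ cover $E$. Give them positive weights $\lambda_i$ with sum one, and let $\Lambda(x)$ be the total weight of those with $x\in\mathcal R^{\sigma_i}$.

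For each $j$, list the indices $i$ by increasing $t_j^{\sigma_i}$, breaking ties arbitrarily. Let $i(j)$ be the first index in the list, and let $\Lambda_{j,i}$ be the weight of the list up to and including $i$. A point $x\in\mathcal R_j^{\sigma_i}$ exceeds the boundary of $T_j$ in every order listed up to $i$. Hence $\Lambda(x)\ge\Lambda_{j,i}$, and
$$
\mu(E)=\sum_{i,j}\int_{E\cap\mathcal R_j^{\sigma_i}}\frac{\lambda_i}{\Lambda(x)}\,d\mu
\le\sum_{j\in J}b_j\sum_i\frac{\lambda_i}{\Lambda_{j,i}}
\le\sum_{j\in J}b_j\Bigl(1+\ln\frac1{\lambda_{i(j)}}\Bigr).
$$
In the last step the first term of each list equals one, and the others sum to at most $\int_{\lambda_{i(j)}}^1ds/s$. Equal weights give (1).

For (2), take $k=L$ and choose $\sigma_j$ to attain $t_j$. These orders, which need not be distinct, cover $\mathcal U$. We may take $i(j)=j$, and the weights $\lambda_j=w_j$ give the claim. ∎

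### A.2 Proof of Proposition 3.1

From now on we identify $\mu$ with its image under $Z$, and regard the rejection regions as subsets of $\mathbb R^d$. If $\mathcal N$ is the standard normal measure, then
$$\mu(E)\le\mathcal N(E)\le\mu(E)+b_0. \tag{3}$$
The half-space $H_j=\{z:\langle\theta_j,z\rangle>t_j\}$ lies in some $\mathcal R^\sigma$. Therefore $\mathcal N(H_j)\le\alpha\le0.15$, which gives $t_j\ge1$. Put $q_j=t_j\theta_j$ and
$$s_j(z)=2\langle q_j,z-q_j\rangle=|z|^2-|q_j|^2-|z-q_j|^2. \tag{4}$$
Then $H_j=\{s_j>0\}$. Fix $\eta\in(0,1/2]$ and set $R=C_1d/\eta$, where $C_1$ is a large absolute constant.

**Step 1: points far from a representative.** Let $F$ be the set of $z$ for which some $j$ has $z\in H_j$ and $|z-q_j|>R$. We show that
$$\mathcal N(F)\le\tfrac\eta2\,\mathcal N(\mathcal U). \tag{5}$$
Partition $\mathbb R^d$ into unit cubes. In each cube $P$ containing some $q_j$, choose one of least norm and call it $q_P$. Put $W_P=e^{-|q_P|^2/2}/|q_P|$. Write $z=q_P+v$ in an orthonormal basis whose first vector is parallel to $q_P$.

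The box $\{0<v_1<1/|q_P|,\ |v_i|\le1\text{ for }i\ge2\}$ lies in $\mathcal U$. On it $|z|^2\le|q_P|^2+2+d$, so the integral of $e^{-|z|^2/2}$ over the box is at least $2^{d-1}e^{-1-d/2}W_P\ge W_P/(2e)$. The box lies within distance $\sqrt d$ of $q_P$, so no point belongs to more than $(2\sqrt d+2)^d$ boxes. Hence
$$\sum_PW_P\le(Cd)^d\int_{\mathcal U}e^{-|z|^2/2}\,dz. \tag{6}$$

Now let $z\in F$, with witness $q_j\in P$, and put $Y=|z|^2-|q_P|^2$. By (4), $Y>|z-q_j|^2>R^2$. Consequently
$$|v|\le\sqrt Y+\sqrt d\le2\sqrt Y,\qquad 2|q_P|\,|v_1|=\bigl|Y-|v|^2\bigr|\le3Y.$$
For an integer $l$, the points of this kind with $l-1<Y\le l$ thus occupy volume at most $(4l)^d/|q_P|$. It follows that
$$\int_Fe^{-|z|^2/2}\,dz\le\sum_PW_P\sum_{l>R^2}(4l)^de^{-(l-1)/2}\le(Cd)^de^{-R^2/4}\sum_PW_P.$$
Together with (6), this proves (5) when $C_1$ is large enough.

**Step 2: points close to the boundary.** A ray $\{r\omega:r>0\}$ meets $\mathcal U$ either in the empty set or in $\{r>r_0(\omega)\}$. Let $F'$ consist of the points with $r_0^2<r^2\le r_0^2+\eta$. For $d\ge2$, the hazard rate of $\chi_d^2$ is at most $1/2$. Conditioning on $\omega$ therefore gives $\mathcal N(F')\le\frac\eta2\mathcal N(\mathcal U)$. Thus $G=\mathcal U\setminus(F\cup F')$ satisfies
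$$\mathcal N(\mathcal U\setminus G)\le\eta\,\mathcal N(\mathcal U). \tag{7}$$

For $z=r\omega\in G$, choose $j$ with $r_0\omega\in\partial H_j$. Since $z\in H_j\setminus F$, we have $r\le t_j+R\le2Rt_j$. Hence
$$s_j(z)=2t_j^2\,\frac{r-r_0}{r_0}\ge t_j^2\,\frac{r^2-r_0^2}{r^2}>\frac\eta{4R^2}. \tag{8}$$

**Step 3: localization.** Take a uniformly shifted grid of cubes of side $4dR$. For a cube $P$ of this grid, let $E_P$ be the set of $z\in G$ whose closed $R$-ball lies in $P$. A given $z\in G$ belongs to some $E_P$ with probability $(1-\frac1{2d})^d\ge\frac12$. We may therefore fix a shift with
$$\sum_P\mu(E_P)\ge\mu(G)/2.$$
Because $G$ avoids $F$, the half-space $H_j$ can meet $E_P$ only if $q_j\in P$.

Divide $P$ into $k=\lceil4d^{3/2}R/\delta\rceil^d$ subcubes of diameter at most $\delta=\eta/(12R^3)$. Then $\ln k\le Cd\ln(d/\eta)$. In each subcube containing some $q_j$, select one of least norm.

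Let $z\in E_P$, let $j$ be as in (8), and let $q_{j'}$ be the point selected in the subcube of $q_j$. By (4) and (8),
$$s_{j'}(z)\ge s_j(z)-2R\delta-\delta^2>\frac\eta{4R^2}-3R\delta=0.$$
So $E_P$ is covered by at most $k$ of the half-spaces, and hence by at most $k$ of the regions $\mathcal R^\sigma$. Applying (1) and summing over $P$ gives
$$\mu(G)\le2(1+\ln k)\beta\le C\beta d\ln(d/\eta). \tag{9}$$

**Step 4: the primary test.** By (3) and (7),
$$\mu(\mathcal U)\le\mu(G)+\eta\,\mu(\mathcal U)+\eta b_0.$$
With $\eta=\rho/2$ we have $\eta b_0\le\beta/2$, so $\mu(\mathcal U)\le2\mu(G)+\beta$. The first claim follows from (9).

If the primary decision is independent of $Z$, then $\mu=(1-b_0)\mathcal N$. Now (7) with $\eta=1/2$ gives $\mu(\mathcal U)\le2\mu(G)$, and (9) proves the second claim. ∎

### A.3 Proof of Proposition 3.2

The first lemma shows that it is enough to assign each point to a half-space containing it.

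**Lemma A.1 (From an assignment to an order).** *Let $\mu$ be a finite measure on $\mathbb R^d$ with a density and a finite first moment. Let $H_a=\{\langle\theta_a,z\rangle>h_a\}$, $1\le a\le N$, have distinct unit normals. Suppose that measurable sets $E_a\subseteq H_a$ partition $V=\bigcup_aH_a$, and that $\epsilon>0$ satisfies $\mu(V)+N\epsilon<\mu(\mathbb R^d)$.*

*Then, for every sufficiently small $b>0$, some chain with all stage budgets equal to $b$ rejects $\mu$-almost all of $V$ and uses each direction $\theta_a$ at most $(\mu(E_a)+\epsilon)/b$ times.*

*Proof.* For $p\in\mathbb R^N$, define
$$\Psi(p)=\int_V\max_{a:\,z\in H_a}\bigl(\langle\theta_a,z\rangle+p_a\bigr)\,d\mu-\sum_ap_a\mu(E_a).$$
This function is bounded below by $\sum_a\int_{E_a}\langle\theta_a,z\rangle\,d\mu$. Since the normals are distinct, the maximizing index is unique almost everywhere. Thus $\Psi$ is differentiable, with
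$$\partial_a\Psi(p)=\mu(E_a(p))-\mu(E_a),$$
where $E_a(p)$ is the set on which $a$ is the maximizer.

At a minimizer of $\Psi(p)+\delta|p|^2$ we have $|\nabla\Psi|^2\le4\delta(\Psi(0)-\inf\Psi)$. Taking $\delta$ small, we can fix $p$ with $\mu(E_a(p))<\mu(E_a)+\epsilon/3$ for all $a$.

For an integer $l$, let $s$ decrease from $l$ to $-l$ in steps of $1/l$. At each value of $s$, list the half-spaces
$$H_a\cap\{\langle\theta_a,z\rangle+p_a>s\},\qquad a=1,\dots,N.$$
For large $l$ the list covers $V$. For almost every $z\in V$, the first listed half-space containing $z$ has the maximizing index once $l$ is large enough.

Call the mass that a listed half-space adds to its predecessors its increment. By dominated convergence, we can fix $l$ so that, for every $a$, the increments with index $a$ sum to less than $\mu(E_a)+2\epsilon/3$.

Replace each listed half-space, of increment $\Delta$, by $\lceil\Delta/b\rceil$ consecutive stages in its direction. By induction, at most mass $\Delta$ survives in that half-space when these stages begin. They remove the survivors with the largest values of the statistic, of total mass at least $\Delta$, and so they exhaust the half-space. The list is finite, so for small $b$ the rounding adds at most $\epsilon/(3b)$ stages. ∎

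**Lemma A.2 (Rejecting the exterior of a ball).** *There is an absolute constant $\varepsilon_0\in(0,1/16]$ with the following property. Let $d\ge2$, and let $\mu\le\mathcal N$ be rotation invariant, with total mass greater than $\beta$. For $\tau>0$, let $m$ be the density under $\mu$ of $y=|z|/\tau-1$. Suppose that*
$$m(y)\le\frac{\varepsilon_0\beta d}{y}\quad\text{for }0<y<\frac{\varepsilon_0}d,\qquad\mu\Bigl(y\ge\frac{\varepsilon_0}d\Bigr)\le\varepsilon_0\beta. \tag{10}$$
*Then some finite list of directions, with equal budgets summing to $\beta$, has $\mathcal U\supseteq\{|z|\ge\tau\}$ up to a $\mu$-null set.*

*Proof.* Rescale so that $\tau=1$. The measure $\mu$ still has a bounded density and a finite first moment. Let $\nu$ be the uniform probability on the unit sphere, and put $\kappa=1/d$.

Fix a unit vector $u$ and use polar coordinates $z=-\kappa u+r\omega$. On $D=\{r>1+\kappa\}$ we have $r/|z|\le1+\kappa$, so
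$$d\mu=m(y)\,(r/|z|)^{d-1}\,dr\,\nu(d\omega)\le3\,m(y)\,dr\,\nu(d\omega). \tag{11}$$
For $z\in D$, let $\phi$ be the angle between $\omega$ and $u$. Put $\psi=\arccos((1+\kappa)/r)$ and $\chi=\phi+\psi$. Using $|z|\ge r-\kappa\cos\phi$, and $1-\cos s\ge2s^2/\pi^2$ on $[0,\pi]$, we obtain
$$y\ge(1+\kappa)(\sec\psi-1)+\kappa(1-\cos\phi)\ge\frac{\chi^2}{\pi^2d}. \tag{12}$$
We assign a direction $\theta(z)$ to almost every point of $D$ and bound the image of $\mu$ under this assignment.

**Step 1: inner points.** Call $z\in D$ inner if $y<\varepsilon_0/d$. Such a point has $r<2$ and, by (12), $\chi\le\pi/4$. Let $\theta(z)$ be the unit vector at angle $\chi$ from $u$ on the meridian through $\omega$. Then
$$\langle\theta(z),z+\kappa u\rangle=r\cos\psi=1+\kappa. \tag{13}$$

Under $\nu$, the polar angle has density proportional to $\sin^{d-2}\phi$. For fixed $r$, the map $\omega\mapsto\theta(z)$ therefore multiplies densities with respect to $\nu$ by
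$$\Bigl(\frac{\sin(\chi-\psi)}{\sin\chi}\Bigr)^{d-2}\le e^{-(d-2)\psi\cot\chi}\le e^{-(d-2)\psi/(2\chi)}.$$
Also $dr=(1+\kappa)\sec\psi\tan\psi\,d\psi\le3\psi\,d\psi$. By (10), (11) and (12), the image of the inner points has $\nu$-density at most
$$\frac{9\pi^2\varepsilon_0\beta d^2}{\chi^2}\int_0^\chi\psi\,e^{-(d-2)\psi/(2\chi)}\,d\psi\le36\pi^2e\,\varepsilon_0\beta.$$
Here we used $\int_0^1se^{-(d-2)s/2}\,ds\le4e/d^2$.

**Step 2: outer points.** For the remaining points of $D$, put $\theta(z)=\omega$. Along a ray of the shifted coordinates,
$$\frac{\partial y}{\partial r}=\frac{r-\kappa\cos\phi}{|z|}\ge\frac{r-\kappa}{r+\kappa}\ge\frac12.$$
By (10) and (11), their image has $\nu$-density at most $6\varepsilon_0\beta$. Fix $\varepsilon_0$ so small that the two density bounds sum to at most $\beta/4$.

**Step 3: finitely many directions.** Choose distinct unit vectors $\theta_1,\dots,\theta_N$ such that every unit vector is within distance $\xi$ of one of them. Let $\Theta_a$ be their Voronoi cells on the sphere, and put
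$$H_a=\{z:\langle\theta_a,z+\kappa u\rangle>1+\kappa-3\xi\}.$$
Assign an inner point to the index $a$ with $\theta(z)\in\Theta_a$. It lies in $H_a$, by (13) and $r<2$. Assign every other point of $\bigcup_aH_a$ to the index with $\omega\in\Theta_a$. This index maximizes $\langle\theta_a,\omega\rangle$, so again $z\in H_a$.

The assigned points outside $D$ lie in the shell $1+\kappa-3\xi<r\le1+\kappa$. Their contribution to index $a$ is at most $\xi\nu(\Theta_a)$ times a constant depending only on $d$ and the bound on the density of $\mu$. For $\xi$ small enough, uniformly in $u$, the set $E_a$ assigned to $a$ thus satisfies
$$\mu(E_a)\le\beta\,\nu(\Theta_a)/2.$$

Take $L$ statistics with budgets $\beta/L$, of which at least $\frac34L\nu(\Theta_a)$ have direction $\theta_a$. This is possible for large $L$. Apply Lemma A.1, with $\epsilon=\frac\beta4\min_a\nu(\Theta_a)$, to each of the finitely many choices $u=\theta_a$, and place unused statistics last. For large $L$, each choice gives an order of the same design that rejects almost all of
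$$H_a=\{\langle\theta_a,z\rangle>1-3\xi\}.$$
These $N$ half-spaces cover $\{|z|\ge1\}$. ∎

We now prove the three statements. Let $X_1,X_2,\dots$ be independent standard normal observations, and take $Z=(X_1,\dots,X_d)$. The density of $y=|Z|/\tau-1$ is
$$g(y)=g(0)\,(1+y)^{d-1}e^{-\tau^2(y+y^2/2)}. \tag{14}$$
Let $p_\tau=\mathcal N(|z|\ge\tau)$. The substitution $v=y+y^2/2$ gives
$$p_\tau=g(0)\int_0^\infty(1+2v)^{d/2-1}e^{-\tau^2v}\,dv.$$
Since $1\le(1+2v)^{d/2-1}\le e^{(d-2)v}$, it follows that
$$(\tau^2-d+2)\,p_\tau\le g(0)\le\tau^2p_\tau. \tag{15}$$

**Statement 1.** Here $b_0\ge\alpha/2$. Choose $\tau$ with $p_\tau=b_0$. The median of $\chi_d^2$ exceeds $d-2/3$ [13], so $\tau^2\ge d-1$. Then (15) gives $g(0)\ge b_0\tau^2/d$. Put
$$y_1=\frac{\varepsilon_0}{2\tau^2}\le\frac{\varepsilon_0}d,\qquad y_0=8\rho d^2y_1<y_1.$$
By (14), on $(0,y_1)$ we have $g\ge g(0)/2\ge\varepsilon_0b_0/(4dy_1)$.

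Define a rotation invariant measure $\mu$ as follows. Outside the ball of radius $\tau$, take $m(y)=\varepsilon_0\beta d/y$ on $(y_0,y_1)$ and $m(y)=0$ otherwise. On $(y_0,y_1)$ we have $m\le\varepsilon_0\alpha/(8dy_1)\le g$. The exterior mass is
$$M=\varepsilon_0\beta d\ln\frac1{8\rho d^2}\le b_0.$$
Inside the ball, let $\mu$ be $\mathcal N$ multiplied by $(1-b_0-M)/(1-b_0)$.

Then $\mu\le\mathcal N$, and $\mu$ has total mass $1-b_0$. It arises from the primary test that accepts when $\Phi(X_{d+1})\le(d\mu/d\mathcal N)(Z)$, where $\Phi$ is the standard normal distribution function. Conditions (10) hold, so Lemma A.2 gives $\Gamma\ge M/\beta$.

**Statement 2.** Now $\mu=(1-b_0)\mathcal N$. Choose $\tau$ with $\mu(|z|\ge\tau)=\varepsilon_0\beta d$. Comparison with $\chi_2^2$ gives $e^{-\tau^2/2}\le p_\tau\le\beta d$. If $\beta\le d^{-Cd}$ with $C$ large enough, then
$$\tau^2\ge(2d/\varepsilon_0)\ln(2d)\ge2d.$$
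By (14) and (15), $m(y)\le\varepsilon_0\beta d\,\tau^2e^{-\tau^2y/2}$ for $y>0$. Hence $y\,m(y)\le\varepsilon_0\beta d$, and
$$\mu(y\ge\varepsilon_0/d)\le2\varepsilon_0\beta d\,e^{-\varepsilon_0\tau^2/(2d)}\le\varepsilon_0\beta.$$
Lemma A.2 gives $\Gamma\ge\varepsilon_0d$.

**Statement 3.** Fix $d$, and take an integer $B$ with $\beta/B\le d^{-Cd}$. Use $B$ disjoint blocks of $d$ observations, and base the primary test on one further observation. On each block place the design of Statement 2 with total budget $\beta/B$.

When the statistics of one block go first, their boundaries are those of that block alone. Some order therefore rejects whenever one of $B$ independent events occurs, each of probability at least $\varepsilon_0\beta d/B$. The size under selection is at least $1-e^{-\varepsilon_0\beta d}$, which tends to one as $d\to\infty$. ∎

### A.4 Proof of Proposition 3.3

Since $d\le\rho^{-1/3}$, we have $\ln(d/\rho)\le\frac43\ln(1/\rho)$. Proposition 3.1 then gives the upper bound.

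If $\rho<8^{-6}$, then
$$\ln\frac1{8\rho d^2}\ge\frac13\ln\frac1\rho-\ln8\ge\frac16\ln\frac1\rho,$$
and Proposition 3.2(1) gives the lower bound. Otherwise $d\ln(1/\rho)$ is bounded by an absolute constant, and $\Gamma\ge1$ suffices.

After the secondary budgets are divided by $K$, the secondary share becomes $\rho'=\beta/(Kb_0+\beta)$, which lies in $[\rho/K,\rho]$. The size under selection is at most $\alpha$ exactly when the new inflation factor is at most $K$. By the first part, the worst-case value of that factor lies between $cd\ln(1/\rho)$ and $Cd\ln(K/\rho)$. Thus $K\ge cd\ln(1/\rho)$ is necessary.

For $K=C'd\ln(1/\rho)$ we have $\ln(K/\rho)\le\ln C'+3\ln(1/\rho)$. This value of $K$ is therefore sufficient when the absolute constant $C'$ is large enough. ∎
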